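# Critical solutions of nonlinear equations: limits of local attraction for the LP-Newton and Levenberg–Marquardt methods

Claude

*Autonomous unpublished manuscript*

**Abstract** Several Newton-type methods are known to converge to a singular solution of a smooth equation from a narrow cone around every null direction of the Jacobian in which the mapping is 2-regular. For the basic Newton method the domain of attraction is even asymptotically dense. Izmailov, Kurennoy and Solodov left open whether this extends to methods designed for nonisolated solutions. We show that it does not extend to the LP-Newton method. For any polyhedral norms on $\mathbb R^4$, we construct quadratic equations for which the domain of attraction of such a solution has arbitrarily small upper density. For the maximum norm, we construct quadratic equations in $n+2$ variables, $n\ge2$, whose only critical solution attracts a fraction of the nearby points arbitrarily close to $2^{1-n}$. From a fraction arbitrarily close to $1-2^{1-n}$, the iterates converge quadratically to noncritical solutions. We also find the exact thresholds for the Levenberg–Marquardt method regularized by the power $\tau$ of the residual norm. An asymptotically dense domain is guaranteed if and only if $\tau>1$, whereas attraction from the cones is guaranteed if and only if $\tau\ge2$.

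**Keywords** Critical solutions · 2-Regularity · Domain of attraction · Linear-programming-Newton method · Levenberg–Marquardt method

**Mathematics Subject Classification** 65H10 · 65K10 · 90C33

## 1 Introduction

This paper deals with the equation

$$\Phi(u)=0,\tag{1}$$

where $\Phi:\mathbb R^p\to\mathbb R^p$, near a singular solution $\bar u$. We place $\bar u$ at the origin. Throughout, $\Phi$ is twice differentiable near $0$, with $\Phi''(u)-\Phi''(0)=O(\|u\|)$. We write $A=\Phi'(0)$, $B=\Phi''(0)$, $N=\ker A$, and denote by $\Pi$ the orthogonal projector onto $(\operatorname{im}A)^\perp$.

Two methods of the form $u^{k+1}=u^k+v^k$ will be studied. The step of the LP-Newton method [1] at a point $u$ is obtained by solving

$$\text{minimize } t\quad\text{subject to}\quad \|\Phi(u)+\Phi'(u)v\|_Y\le t\,\|\Phi(u)\|_Y,\qquad \|v\|_X\le t.\tag{2}$$

The usual form of this subproblem has the variable $\gamma=t/\|\Phi(u)\|_Y$ in place of $t$. It is a linear program when the norms $\|\cdot\|_X$ and $\|\cdot\|_Y$ are polyhedral, and the standard choice for both is the maximum norm. The step of the Levenberg–Marquardt (LM) method with exponent $\tau>0$ solves

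$$\big(\Phi'(u)^{T}\Phi'(u)+\sigma I\big)v=-\Phi'(u)^T\Phi(u),\qquad \sigma=\|\Phi(u)\|^\tau.\tag{3}$$

A sequence that reaches a solution is regarded as constant from then on.

Following [8], a solution is called *noncritical* if the solution set is Clarke-regular there and its tangent cone equals the null space of the Jacobian. All other solutions are *critical*. Near noncritical solutions a Lipschitzian error bound holds [8], and both methods converge quadratically, the LM method for $1\le\tau\le2$ [1, 2, 11]. Their behavior near critical solutions has been studied under the following condition.

**Definition 1** The mapping $\Phi$ is *2-regular* at $0$ in a direction $d\in\mathbb R^p$ if the operator

$$\mathcal B(d):N\to(\operatorname{im}A)^\perp,\qquad \mathcal B(d)v=\Pi B[d,v],$$

is invertible.

If this holds for some $d\in N\setminus\{0\}$, then $0$ is a critical solution [7, Proposition 1]. For $d$ in the unit sphere $\mathbb S$, set

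$$U_{\varepsilon,\delta}(d)=\big\{u\ \big|\ 0<\|u\|\le\varepsilon,\ \big\|u/\|u\|-d\big\|\le\delta\big\}.$$

**Definition 2** For a given method, $d\in\mathbb S$ is a *direction of attraction* if, for some $\varepsilon,\delta>0$, every iterative sequence starting in $U_{\varepsilon,\delta}(d)$ converges to $0$. It is a *direction of escape* if, for some $\varepsilon,\delta>0$, no such sequence converges to $0$.

The *domain of attraction* consists of the starting points from which some iterative sequence converges to $0$. Its lower and upper *densities* are the lower and upper limits, as $\varepsilon\to0$, of the fraction of the ball $\|u\|\le\varepsilon$ that it occupies. Both sets in Definition 2 are open, and a common $\varepsilon$ serves any compact subset of either. Hence the lower density is at least the normalized spherical measure of the directions of attraction. Likewise, the upper density is at most one minus the measure of the directions of escape. If almost every direction is a direction of attraction, the corresponding sets $U_{\varepsilon,\delta}(d)$ and the origin form a star-like domain of density one. Such a domain is called *asymptotically dense*.

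Suppose that $\Phi$ is 2-regular in a direction $\bar v\in N\cap\mathbb S$. Griewank [5] proved that the basic Newton method then has an asymptotically dense star-like domain of convergence. Izmailov, Kurennoy and Solodov [7, Corollaries 1 and 2] proved that $\bar v$ is a direction of attraction for the LP-Newton method, and for the LM method with $\tau\ge2$, or with $\tau\ge3/2$ if $A=0$. When $A\ne0$, this only covers narrow cones around $N$. At the end of their Sect. 2, they raised the possibility that Griewank's theorem might extend to specific methods.

Later work treats constrained equations [4], semismooth derivatives [3], and more general perturbations [9]. Mannel [10] obtained a domain of density one for Broyden's method preceded by a Newton-like step. We know of no earlier example that limits the size of the domains, or the range of the exponents, in those two corollaries.

Our main results show that the extension fails for the LP-Newton method. In Theorem 1, the signs of $n$ coordinates of the starting point decide between linear convergence to the only critical solution and quadratic convergence to a noncritical one. In Theorem 2, almost all directions outside a prescribed neighborhood of $N$ are directions of escape, whichever polyhedral norms are used. So the narrowness of the cones in [7] is a property of the method.

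For the LM method, Corollary 1 gives the exact ranges of exponents.

| Guarantee under 2-regularity in $\bar v\in N\cap\mathbb S$ | Proved in [7] for | Valid exactly for |
|---|---|---|
| $\bar v$ is a direction of attraction | $\tau\ge2$ | $\tau\ge2$ |
| The same, assuming $A=0$ | $\tau\ge3/2$ | $\tau>1$ |
| Asymptotically dense domain, for arbitrary $A$ | — | $\tau>1$ |

In particular, the two methods can behave in opposite ways at the same critical solution, although they share their local theory at noncritical ones.

Section 2 contains a convergence lemma used for both methods, and Sect. 3 contains the constructions.

As for notation, $\|\cdot\|$ is the Euclidean norm, and $\mathbf 1$ is the vector of ones. We decompose $u=u_1+u_2$ with $u_1\in N^\perp$ and $u_2\in N$, and do the same for steps $v$ and directions $d$. The letter $C$ denotes positive constants that may change from line to line, and $a\asymp b$ means that $a=O(b)$ and $b=O(a)$. The linearized residual of a step $v$ at $u$ is

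$$\ell=\Phi(u)+\Phi'(u)v.$$

## 2 Local convergence from points with a small residual

We need the following known estimates; see [7, Lemma 1 and Remark 1], which build on [5].

**Proposition 1** *Let $\Phi$ be 2-regular at $0$ in a direction $d\in\mathbb S$. Then there exist $\varepsilon,\delta>0$ such that $\Phi'(u)$ is invertible on $U_{\varepsilon,\delta}(d)$, and on this set the Newton step $v^{\rm N}=-\Phi'(u)^{-1}\Phi(u)$ satisfies*

$$\Phi'(u)^{-1}=O(\|u\|^{-1}),\qquad u+v^{\rm N}=\tfrac12u+O(\|u_1\|+\|u\|^2).\tag{4}$$

The next lemma uses the argument of [5, 7], in which the changes of direction are summed along the sequence.

**Lemma 1** *Consider the LP-Newton method with any norms, or the LM method with $\tau>1$. Let $V\subset N\cap\mathbb S$ be a compact set of directions of 2-regularity, and let $M>0$.*

*Then there exist $\varepsilon,\delta>0$ such that every iterative sequence with*

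$$0<\|u^0\|\le\varepsilon,\qquad \operatorname{dist}(u^0/\|u^0\|,V)\le\delta,\qquad \|\Phi(u^0)\|\le M\|u^0\|^2$$

*converges to $0$. Moreover, $\|u^k\|$ decreases, $u_1^k=O(\|u^k\|^2)$, and $\|u^{k+1}\|/\|u^k\|\to1/2$.*

*Proof* By compactness, there is $\delta>0$ such that (4) holds uniformly for small $u\neq0$ with $\operatorname{dist}(u/\|u\|,V)\le2\delta$. Let $L$ be a Lipschitz constant of $\Phi'$ near $0$. We may assume that $M\ge9(L+1)$.

Take such a point $u$, set $r=\|u\|$, and suppose that $\|\Phi(u)\|\le Mr^2$. Since $Au=\Phi(u)+O(r^2)$, we have $u_1=O(r^2)$.

For the LP-Newton method, the Newton step is feasible in (2) with $t=O(r)$. Hence every solution of (2) has $\ell=O(r^3)$. For the LM method,

$$\ell=\sigma\big(\Phi'(u)\Phi'(u)^T+\sigma I\big)^{-1}\Phi(u)=O(\sigma r^{-2}r^2)=O(r^{2\tau}).$$

In both cases $\ell=O(r^{2+\theta})$ with a fixed $\theta\in(0,1]$. As $v=v^{\rm N}+\Phi'(u)^{-1}\ell$, estimate (4) gives

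$$u+v=\tfrac12u+O(r^{1+\theta}).\tag{5}$$

For small $r$ it follows that $r/3\le\|u+v\|\le2r/3$, that $\|v\|\le r$, and that

$$\|\Phi(u+v)\|\le\|\ell\|+L\|v\|^2\le(1+L)r^2\le M\|u+v\|^2.$$

By (5), the direction changes by $O(r^\theta)$ in one step. Over any number of consecutive steps of this kind, it changes by at most $C\varepsilon^\theta\sum_k(2/3)^{k\theta}$. This is less than $\delta$ for small $\varepsilon$. By induction, the estimates above hold at every iteration, and they yield all the assertions. □

## 3 Domains of attraction of some specific algorithms

### 3.1 LP-Newton method with the maximum norm

Let $n\ge2$ and $0<c<K$. For $u=(w,x,y)\in\mathbb R\times\mathbb R\times\mathbb R^n$, define

$$\Phi(u)=\big(cw,\ x^2,\ xy+Kw^2\mathbf 1\big).\tag{6}$$

The solution set is the subspace $w=x=0$. At a solution $(0,0,y)$, the Jacobian maps $(v_w,v_x,v_y)$ to $(cv_w,0,v_xy)$. Thus the origin is the only critical solution. Here $N=\{w=0\}$ and $\det\mathcal B(0,x,y)=2x^{n+1}$, so $\Phi$ is 2-regular in every direction of $N$ with $x\ne0$.

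Let $\vartheta$ be the positive root of

$$(c+\vartheta)\max\{1,\vartheta,\vartheta^2/c\}=K.\tag{7}$$

**Theorem 1** *Apply the LP-Newton method with the maximum norm to* (6). *Let $d=(\bar w,\bar x,\bar y)\in\mathbb S$ satisfy $0<|\bar x|<\vartheta|\bar w|$.*

*Then there exist $\varepsilon,\delta>0$ such that the following assertions are valid for every iterative sequence starting in $U_{\varepsilon,\delta}(d)$:*

(a) *If $\bar y$ has both a positive and a negative component, the sequence converges Q-quadratically, or finitely, to a noncritical solution.*

(b) *If the components of $\bar y$ are all positive or all negative, the sequence converges to $0$, and $\|u^{k+1}\|/\|u^k\|\to1/2$.*

*With $m=(2/\pi)\arctan\vartheta$, the lower and upper densities of the domain of attraction of $0$ therefore lie in the interval*

$$[\,2^{1-n}m,\ 2^{1-n}m+1-m\,].$$

*For fixed $c$, both tend to $2^{1-n}$ as $K\to\infty$.*

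*Proof* At a point $u=(w,x,y)$, write $u+v=(w',x',y')$ and $a=\|\Phi(u)\|_\infty$. The constraints of (2) are $\|v\|_\infty\le t$ and

$$c|w'|\le ta,\qquad |2xx'-x^2|\le ta,\tag{8}$$

$$\big|y_ix'+x(y_i'-y_i)-K(w^2-2ww')\big|\le ta,\qquad i=1,\dots,n.\tag{9}$$

We begin with the first step. Let $u=u^0\in U_{\varepsilon,\delta}(d)$ and $\rho=\|u\|$. All estimates below are uniform once $\varepsilon$ and $\delta$ are small. We have $a=c|w|$. Set

$$S=a+|x|+2Kw^2,\qquad t_*=Kw^2/S.$$

Then $S\asymp t_*\asymp\rho$. By (7) and the assumption on $d$, there is a fixed $\eta_0>0$ such that

$$\max\{|w|,|x|,x^2/a\}\le t_*-\eta_0\rho.\tag{10}$$

It follows that the point

$$t=t_*,\qquad w'=t_*w,\qquad x'=0,\qquad y'=y+t_*(\operatorname{sign}x)\mathbf 1\tag{11}$$

is feasible, with equality in (9). So the optimal value is at most $t_*$.

On the other hand, every feasible point has $|w'|\le t|w|$ and $|y_i'-y_i|\le t$. Hence (9) implies

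$$y_ix'\ \ge\ K(w^2-2ww')-x(y_i'-y_i)-ta\ \ge\ (t_*-t)S,\qquad i=1,\dots,n.\tag{12}$$

*Case* (a). At a solution of (2), the right-hand side of (12) is nonnegative. Since $y$ has components of both signs, this forces $x'=0$ and $t=t_*$. Equality then holds throughout (12), so (11) is the unique solution.

Set $r=\|y^1\|_\infty$. Then $r\ge(\max_iy_i-\min_iy_i)/2$, so $r\asymp\rho$. Also $x^1=0$ and $|w^1|\le C_0r^2$ for a fixed $C_0\ge1$.

To follow the later steps, consider any point that is not a solution and satisfies

$$r/2\le\|y\|_\infty\le2r,\qquad |w|\le C_0r^2,\qquad |x|\le r^2.\tag{13}$$

At such a point $a\asymp|w|+r|x|$. Define

$$E=\frac{|w|+|x|}{r^2},\qquad D=\frac{|w|}{r}+\frac{|x|}{r^2}\le E.$$

The step $(-w,-x,0)$ has linearized residual $(0,-x^2,-Kw^2\mathbf 1)$. The optimal value therefore satisfies

$$t\le\max\{|w|,|x|,x^2/a,Kw^2/a\}\le CrD.$$

By (8) and (9), every solution of (2) satisfies

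$$c|w'|\le ta,\qquad \tfrac12r|x'|\le ta+t|x|+Kw^2+2K|w||w'|.$$

Since $a$, $|x|$ and $|w|$ are $O(r^2E)$, and $|w|\le rD$, both right-hand sides are $O(r^3DE)$. Consequently, as long as $u^k$ satisfies (13),

$$\|v^k\|_\infty\le CrD_k,\qquad E_{k+1}\le CD_kE_k\le CE_k^2.\tag{14}$$

Now $D_1=O(r)$ and $E_1=O(1)$. Thus $v^1=O(r^2)$ and $E_2=O(r)$. For small $r$, induction using (14) shows that $E_{k+1}\le E_k/2$ for $k\ge2$, that the steps from $u^1$ onwards have total length $O(r^2)$, and that (13) remains valid.

So the sequence converges to some $u^*=(0,0,y^*)$ with $\|y^*\|_\infty\ge r/2$. This solution is noncritical. Finally, for $k\ge2$,

$$\|u^{k+1}-u^*\|\le CrE_{k+1}\le CrE_k^2\le Cr^{-3}\|u^k-u^*\|^2.$$

*Case* (b). We return to the first step. Let $s$ be the common sign of the $y_i$. For a small fixed $\eta>0$, take

$$t=t_*-\eta^2\rho,\qquad w'=tw,\qquad x'=s\eta\rho.$$

Since $y_ix'\asymp\eta\rho^2$, we have $(t_*-t)S\le y_ix'\le Kw^2(1-2t)$. Equivalently,

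$$0\le Kw^2(1-2t)-y_ix'\le t(a+|x|).$$

Hence (9) can be satisfied with $|y_i'-y_i|\le t$. The remaining constraints hold by (10) if $\eta$ is small. The optimal value is therefore at most $t_*-\eta^2\rho$.

By (12), every solution of (2) now has $|x'|\ge\rho/C$. It also has $v=O(\rho)$ and $w'=O(\rho^2)$. Thus $\|u^1\|\asymp\rho$ and $\Phi(u^1)=O(\|u^1\|^2)$. The direction of $u^1$ is within $O(\rho)$ of a fixed compact subset of $N\cap\mathbb S$ on which $x\ne0$. Lemma 1 gives (b).

The directions with $0<|x|<\vartheta|w|$ have measure $m$. By symmetry, this measure is shared equally among the $2^n$ sign patterns of $y$. This gives the bounds on the densities. Lastly, $\vartheta\to\infty$ as $K\to\infty$. □

*Remark 1* Large coefficients are not needed for asymptotic density to fail. For $n=2$, $c=1$ and $K=2$ we get $\vartheta=1$, so at least a quarter of all directions lead to noncritical solutions. The effect does not depend on how ties in the linear programs are broken, because Theorem 1 covers every iterative sequence. Nor is it tied to one scaling of the variables: a uniform rescaling amounts to changing $c$, and any $c\in(0,K)$ is allowed. The proof does use the fact that the last $n$ equations have the same coefficient $K$. We do not claim that the effect survives arbitrary perturbations of the data.

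### 3.2 LP-Newton method with arbitrary polyhedral norms

The mechanism behind Theorem 1 is the one that makes nonsmooth penalty functions exact [6]. A kink of a norm can force an equality to hold at the minimizer for an open set of data. We next use one kink in each of the norms in (2). The first freezes a variable $y$, and the second enforces the linearization of the equation $xy=0$. Together they send $x$ to zero in a single step.

**Theorem 2** *Let $\|\cdot\|_X$ and $\|\cdot\|_Y$ be any polyhedral norms on $\mathbb R^4$.*

*Then there is a hyperplane $N\subset\mathbb R^4$ such that for every $\eta>0$ there exists a quadratic mapping $\Phi:\mathbb R^4\to\mathbb R^4$ with the following properties:*

(a) *$\Phi(0)=0$, $\ker\Phi'(0)=N$, and $\Phi$ is 2-regular at $0$ in almost every direction of $N$.*

(b) *Every $d\in\mathbb S$ with $\operatorname{dist}(d,N)\ge\eta$, except possibly those in two hyperplanes, is a direction of escape for the LP-Newton method.*

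*In particular, the domain of attraction of $0$ has upper density $O(\eta)$.*

We first choose coordinates. Write a polyhedral norm as $\max_j|f_j|$, with one linear functional $f_j$ for each pair of opposite facets of the unit ball. Take a relative interior point $b$ of a two-dimensional face. It belongs to exactly two facets, so we may assume that $f_1(b)=f_2(b)=1$ and $|f_j(b)|<1$ for $j\ge3$.

Choose linear coordinates $\xi$ in which $\xi_3=(f_1-f_2)/2$, $\xi_4=(f_1+f_2)/2$ and $b=(0,0,0,1)$. The norm becomes

$$\max\{|\xi_3|+|\xi_4|,\ \nu(\xi)\},\tag{15}$$

where $\nu$ is a seminorm with $\nu(b)<1$.

Do this separately in the domain and in the range, obtaining $\nu_X$ and $\nu_Y$. Fix $\kappa>0$ such that

$$\nu_X(\xi_1,\xi_2,0,1)\le1-\kappa,\qquad \nu_Y(\xi_1,\xi_2,0,1)\le1-\kappa\qquad\text{if }|\xi_1|,|\xi_2|\le\kappa.\tag{16}$$

Denote the coordinates in the domain by $(w,x,y,z)$. For $K>0$, define

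$$\Phi(w,x,y,z)=(w,\ x^2,\ xy,\ z^2+Kw^2).\tag{17}$$

As before, primes denote the coordinates of $u+v$. We set

$$a=\|\Phi(u)\|_Y,\qquad g=z^2-Kw^2,\qquad t_0=\frac{|g|}{a+2|z|}.$$

**Lemma 2** *Fix $K>0$ and $M>0$. Let $u$ be small enough and satisfy*

$$gyz\ne0,\qquad |x|\le M\min\{|y|,|z|\},\qquad \max\{|w|,|x|,x^2/a\}\le\kappa t_0/4.\tag{18}$$

*Then every solution $(v,t)$ of* (2) *for the mapping* (17) *satisfies*

$$x'=0,\quad y'=y,\quad z'=z-t\operatorname{sign}(gz),\quad t=t_0(1+O(|w|)),\quad w'=O(t_0a).\tag{19}$$

*Proof* The linearized residual is

$$\ell=\big(w',\ 2xx'-x^2,\ yx'+xv_y,\ g+2zv_z+2Kww'\big).$$

Let $s=\operatorname{sign}g$. The step $(-w,-x,0,-t_0\operatorname{sign}(gz))$ has linearized residual $(0,-x^2,0,st_0a)$. By (15), (16) and (18), it is feasible with the value $t_0$.

Thus a solution $(v,t)$ has $t\le t_0$ and $|w'|\le Cta\le C|g|$. Define

$$e=t(a+2|z|)-s(g+2Kww')=(ta-s\ell_4)+2(|z|t+szv_z).$$

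By (15), $|\ell_3|+|\ell_4|\le ta$ and $|v_y|+|v_z|\le t$. So the two terms on the right are at least $|\ell_3|$ and $2|z||v_y|$, respectively.

In particular $e\ge0$, which gives $t=t_0(1+O(|w|))$. Also, $t\le t_0$ gives $e\le2K|ww'|=O(|w|ta)$. Using $yx'=\ell_3-xv_y$ and (18), we further obtain

$$|\ell_3|\le e,\qquad |\ell_4-sta|\le e,\qquad |xx'|\le(M+M^2)e.\tag{20}$$

If $e=0$, then $\ell_3=v_y=0$ and $szv_z=-|z|t$, and (19) follows. Suppose that $e>0$. We construct a feasible point with a smaller value.

Let $\theta=Le/(ta)$, where the constant $L$ is fixed below. Since $\theta=O(L|w|)$, we have $\theta\in(0,1)$ for small $u$. Set

$$\tilde w=(1-\theta)w',\qquad \tilde t=\frac{s(g+2Kw\tilde w)}{a+2|z|},\qquad \tilde v=\big(\tilde w-w,\,-x,\,0,\,-\tilde t\operatorname{sign}(gz)\big).$$

Then

$$(t-\tilde t)(a+2|z|)=e+2sK\theta ww'=e\big(1+O(L|w|)\big).$$

For small $u$, it follows that $t_0/2\le\tilde t<t$ and $(t-\tilde t)a\le2e$. Both $|\tilde w-w|$ and $|x|$ are at most $\kappa\tilde t$, so $\|\tilde v\|_X=\tilde t$.

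The linearized residual of $\tilde v$ is $\tilde\ell=(\tilde w,-x^2,0,s\tilde ta)$. By (20),

$$\tilde\ell=(1-\theta)\ell+\theta\,(0,-x^2,0,sta)+O(e),$$

with a constant independent of $L$. Hence, by (16), there is $C_1$ independent of $L$ such that

$$\nu_Y(\tilde\ell)\le(1-\theta)ta+\theta(1-\kappa)ta+C_1e=ta-(\kappa L-C_1)e.$$

Taking $L=(C_1+2)/\kappa$, we get $\nu_Y(\tilde\ell)\le ta-2e\le\tilde ta$. By (15), the pair $(\tilde v,\tilde t)$ is feasible. This contradicts the optimality of $t$. □

*Proof of Theorem 2* For the mapping (17), we have $N=\{w=0\}$. The Jacobian determinant of $(x^2,xy,z^2)$ is $4x^2z$. As 2-regularity is invariant under linear changes of coordinates, (a) holds.

Choose $M_0=M_0(\eta)$ such that $|x|,|z|<M_0|w|$ at all points of $\mathbb S$ whose distance from $N$ is at least $\eta$. Let $d$ be such a point, lying outside the hyperplanes $y=0$ and $z=0$. Let $u\in U_{\varepsilon,\delta}(d)$ with $\varepsilon$ and $\delta$ small, and set $\rho=\|u\|$ and $\alpha=\|(1,0,0,0)\|_Y$.

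We have $a=\alpha|w|+O(\rho^2)$. For $K>M_0^2$, this gives $g<0$, $t_0\asymp\rho$, and

$$t_0\ge\Big(\frac{K-M_0^2}{\alpha+2M_0}+o(1)\Big)|w|,\qquad \max\{|w|,|x|,x^2/a\}\le\big(\max\{1,M_0,M_0^2/\alpha\}+o(1)\big)|w|$$

as $\rho\to0$. Thus $K$ can be fixed, depending only on $\eta$ and the norms, so that the last condition in (18) holds for small $\rho$. The other two conditions hold with some $M$ depending on $d$.

Starting from $u^0=u$, Lemma 2 yields

$$x^1=0,\qquad y^1=y^0\ne0,\qquad |z^1|\asymp\rho,\qquad |w^1|\le C_0|z^1|^2$$

with a fixed $C_0$.

Consider now any small point with $x=0$, $y=y^0$, $z\ne0$ and $|w|\le C_0z^2$. There $a\asymp z^2$, $g>0$ and $t_0=\frac12|z|(1+O(|z|))$. So (18) holds, and (19) gives

$$x'=0,\qquad y'=y^0,\qquad z'=\tfrac12z(1+O(|z|)),\qquad w'=O(|z|^3).$$

In particular, $|w'|\le C_0|z'|^2$. By induction, every iterative sequence converges to $(0,0,y^0,0)\ne0$. This proves (b). □

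*Remark 2* The limits in this proof are themselves critical solutions, and the convergence is linear. Theorem 2 thus gives an arbitrarily small domain of attraction in a fixed dimension. Theorem 1 needs a growing dimension for that purpose, but in it the escaping sequences converge quadratically.

### 3.3 Levenberg–Marquardt method

For the LM method with $\tau>1$, the first step has a rational limit after rescaling. This rules out the behavior seen above.

The idea of studying that limit is due to Griewank [5, Theorem 6.1]. Part (a) below is a modest refinement of [7, Corollary 1]. It may also be obtainable from the framework of [9], and we claim no priority for it.

**Theorem 3** *Let $\Phi$ be 2-regular at $0$ in a direction $\bar v\in N\cap\mathbb S$, and consider the LM method with $\tau>1$.*

*Then the following assertions are valid:*

(a) *If $A=0$, every direction of 2-regularity is a direction of attraction.*

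(b) *For any $A$, all directions outside the zero set of some nontrivial homogeneous polynomial are directions of attraction.*

*In both cases the corresponding sequences satisfy $\|u^{k+1}\|/\|u^k\|\to1/2$.*

*Proof* If $A=0$, then $\Phi(u)=O(\|u\|^2)$, and Lemma 1 gives (a). In that case (b) holds with the polynomial $\det\mathcal B(\cdot)$.

Let $A\ne0$. Let $u=\rho d$, where $\rho\to0+$ and $d$ ranges over a compact subset of $\mathbb S$ on which $Ad\neq0$ and $\mathcal B=\mathcal B(d)$ is invertible.

The LM step is no longer than the Newton step, so $v=O(\rho)$ by (4). Hence

$$\Pi\ell=\tfrac12\Pi B[u,u]+\Pi B[u,v]+O(\rho^3)=O(\rho^2).\tag{21}$$

Equation (3) reads $\Phi'(u)^T\ell=-\sigma v$. It implies $A^T\ell=O(\rho\|\ell\|+\sigma\rho)$, and therefore

$$(I-\Pi)\ell=O(\rho^3+\sigma\rho).\tag{22}$$

As $\sigma=O(\rho^\tau)$, we obtain $\ell=O(\rho^2)$. It follows that

$$\Phi(u+v)=O(\rho^2),\qquad v_1=-u_1+O(\rho^2).\tag{23}$$

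Set $g(d)=\frac12\Pi(B[d_2,d_2]-B[d_1,d_1])$. By (21) and (23),

$$\Pi\ell=\rho^2g(d)+\rho\mathcal Bv_2+O(\rho^3).$$

Projecting (3) onto $N$ and using (22), we get

$$\rho\mathcal B^T\Pi\ell+\sigma v_2=O(\rho^4+\sigma\rho^2).$$

These two relations give

$$v_2=-\rho\big(\mathcal B^T\mathcal B+\sigma\rho^{-2}I\big)^{-1}\mathcal B^Tg(d)+O(\rho^2).$$

Consequently, $(u+v)/\rho$ converges uniformly to $\pi(d)\in N$, where

$$\pi(d)=\begin{cases}d_2,&1<\tau<2,\\ d_2-(\mathcal B^T\mathcal B+\|Ad\|^2I)^{-1}\mathcal B^Tg(d),&\tau=2,\\ d_2-\mathcal B^{-1}g(d),&\tau>2.\end{cases}$$

Each formula defines a rational mapping that is homogeneous of degree one. It is defined at $\bar v$, where its value is $\bar v$ or $\bar v/2$. So the homogeneous rational function $\det\mathcal B(\pi(\cdot))$ is not identically zero.

Multiply its numerator by $\|Ad\|^2\det\mathcal B(d)$. Take a direction at which the resulting polynomial does not vanish, and a small compact neighborhood of it. By (23), Lemma 1 applies at $u+v$ for all $d$ in this neighborhood and all small $\rho$. This proves (b). □

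Theorem 3 applies to the mappings (6) and (17). For them, the LM method with any $\tau>1$ is attracted to the origin from a set of density one.

For $A\ne0$, the proof above excludes the directions in $N$, which are the ones treated in [7]. The next example shows that for $1<\tau<2$ they cannot be included in general.

*Example 1* Let $1<\tau<2$, and consider the problem

$$\text{minimize }\tfrac13x_1^3+\tfrac12x_2^2\quad\text{subject to}\quad x_1^2=0.$$

Its Lagrange optimality system is (1) with

$$\Phi(x_1,x_2,\lambda)=(x_1^2+2\lambda x_1,\ x_2,\ x_1^2).$$

The solutions are the points $(0,0,\lambda)$, and only the origin is critical. The mapping is 2-regular there in every direction $(1,0,s)\in N$.

System (3) splits into a block for $(x_1,\lambda)$ and an equation for $x_2$. If $u^0=(t,x_2^0,st)$ with $t>0$, and $\sigma=4\mu t^2$, solving the block gives

$$x_1^1=\frac{2\mu^2+(s+4)\mu+1}{2\big((1+\mu)^2+\mu(s+1)^2\big)}\,t.$$

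For any $s\le-4-2\sqrt2$, the numerator has a positive root $\mu$. For instance, $s=-7$ and $\mu=1$ give $(x_1^1,\lambda^1)=(0,-27t/4)$. Fix such $s$ and $\mu$, and define $x_2^0>0$ by

$$(x_2^0)^2=(4\mu t^2)^{2/\tau}-\big((1+2s)^2+1\big)t^4.$$

This is possible for small $t$ because $\tau>1$, and it gives $\|\Phi(u^0)\|^\tau=4\mu t^2$. Because $\tau<2$, we have $x_2^0=o(t)$. So the direction of $u^0$ tends to that of $(1,0,s)$ as $t\to0$.

The first step yields $x_1^1=0$. The block is a homogeneous quadratic system. If $J$ is its Jacobian, the step therefore multiplies $(x_1,\lambda)$ by the invertible matrix $I-\frac12(J^TJ+\sigma I)^{-1}J^TJ$. Hence $\lambda^1\ne0$.

From then on $(x_1,\lambda)$ stays fixed, while $x_2$ is multiplied by $\sigma/(1+\sigma)$ at each step and tends to zero. The limit is the noncritical solution $(0,0,\lambda^1)$. Thus a whole arc of directions of 2-regularity in $N$ contains no direction of attraction.

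For $\tau\le1$, which includes the common choice $\sigma=\|\Phi(u)\|$, the domain of attraction can have measure zero.

*Example 2* Let $0<\tau\le1$, and consider the problem

$$\text{minimize }x_1x_2\quad\text{subject to}\quad x_1x_2=0.$$

In the variables $\xi=(x_1,x_2,\lambda+1)$, its Lagrange optimality system is (1) with

$$\Phi(\xi)=(\xi_2\xi_3,\ \xi_1\xi_3,\ \xi_1\xi_2).$$

The solutions form the three coordinate axes, and only the origin is critical. Here $A=0$ and $\det\Phi'(\xi)=2\xi_1\xi_2\xi_3$, so $\Phi$ is 2-regular in almost every direction.

We claim that the iterates do not converge to $0$ if $\|\xi^0\|\le1$ and one component of $\xi^0$ is strictly largest in absolute value.

By symmetry, consider a point with $\|\xi\|\le1$, $\Phi(\xi)\ne0$ and $|\xi_1|>|\xi_2|,|\xi_3|$. Set $b_i=\sigma+\|\xi\|^2-2\xi_i^2$. Then $|b_1|<b_2$ and $|b_1|<b_3$. The matrix in (3) is

$$H=\operatorname{diag}(b_1,b_2,b_3)+\xi\xi^T,$$

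and its determinant is

$$\Delta=b_1b_2b_3+\xi_1^2b_2b_3+\xi_2^2b_1b_3+\xi_3^2b_1b_2>0.$$

Direct multiplication shows that $(H^{-1}\xi)_i=\xi_ib_jb_l/\Delta$, where $\{i,j,l\}=\{1,2,3\}$. Since $\Phi(\xi)=\frac12\Phi'(\xi)\xi$, the next iterate is $\xi'=\frac12(\xi+\sigma H^{-1}\xi)$. That is,

$$\xi_i'=\gamma_i\xi_i,\qquad \gamma_i=\frac12+\frac{\sigma b_jb_l}{2\Delta}.$$

From these formulas,

$$1-\gamma_1=\frac{\xi_2^2b_3(\sigma+\xi_3^2)+\xi_3^2b_2(\sigma+\xi_2^2)}{\Delta},$$

$$\gamma_1-\gamma_2=\frac{\sigma b_3(\xi_1^2-\xi_2^2)}{\Delta},\qquad \gamma_1-\gamma_3=\frac{\sigma b_2(\xi_1^2-\xi_3^2)}{\Delta}.$$

Hence $1/2\le\gamma_1\le1$. For $i=2,3$ we have $|\gamma_i-\frac12|\le\gamma_1-\frac12$, and so $0\le\gamma_i\le\gamma_1$. Thus neither $\|\xi\|$ nor the ratios $q_i=|\xi_i/\xi_1|<1$ increase along the sequence.

On the unit ball $\|\Phi(\xi)\|\le1$, and so $\sigma\ge\|\Phi(\xi)\|\ge\max\{\xi_2^2,\xi_3^2\}$. Therefore

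$$\ln\frac1{\gamma_1}\le\frac{1-\gamma_1}{\gamma_1}\le2\sum_{i=2}^3\frac{q_i^2}{1-q_i^2}\,\frac{\gamma_1-\gamma_i}{\gamma_1}=2\sum_{i=2}^3\frac{q_i}{1-q_i^2}\,(q_i-q_i').$$

Summing over the iterations, we obtain

$$|\xi_1^k|\ge|\xi_1^0|\exp\Big(-2\sum_{i=2}^3\frac{(q_i^0)^2}{1-(q_i^0)^2}\Big)>0\qquad\text{for all }k.$$

This proves the claim. Within the unit ball, the domain of attraction of $0$ is contained in the six planes $\xi_i=\pm\xi_j$, $i\neq j$.

**Corollary 1** *Consider the LM method with exponent $\tau>0$. Consider all pairs $(\Phi,\bar v)$ such that $\Phi(0)=0$, $\Phi$ has the smoothness stated in Sect. 1, and $\Phi$ is 2-regular at $0$ in the direction $\bar v\in N\cap\mathbb S$.*

*Then the following assertions are valid:*

(a) *The direction $\bar v$ is a direction of attraction for all such pairs if and only if $\tau\ge2$.*

(b) *It is a direction of attraction for all such pairs with $\Phi'(0)=0$ if and only if $\tau>1$.*

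(c) *An asymptotically dense star-like domain of convergence to $0$ exists for all such pairs if and only if $\tau>1$.*

*Proof* Sufficiency in (a) is [7, Corollary 1], and necessity follows from Examples 1 and 2. In (b) and (c), sufficiency is Theorem 3, and necessity follows from Example 2. □
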